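\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Output Perturbation From One Inequality:\\
The Population as a Training Record}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Output perturbation is a basic tool of private learning. Wu, Fredrikson, Wu, Jha and Naughton (2015) proved that it learns every convex-Lipschitz-bounded problem with pure differential privacy. We give a short, self-contained proof of their theorem. We treat the data distribution as one more training record, whose loss is the true loss. The inequality that bounds the sensitivity of the learner then has the generalization gap as the mean of its middle term, so privacy and utility follow from a single line. No resampling identity, tail bound or reduction between loss classes is needed. A separate short argument improves the dependence on the failure probability $\delta$ from $1/\delta$ to $\ln(1/\delta)$. The non-private bound behind this improvement was first obtained in December 2026, by a much longer proof.
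\end{abstract}

\section{Introduction}

Many private learning algorithms minimize a regularized empirical loss and add noise to the answer. This mechanism, \emph{output perturbation}, was analyzed for differentiable losses by Chaudhuri et al.~\cite{CMS11}. It is easy to implement, and one would like its guarantee to be just as easy to verify.

This paper concerns the main theorem of Wu et al.~\cite[Sections 3.2--3.3]{WFWJN15}. Suppose the loss is convex and $\rho$-Lipschitz, possibly non-smooth, on an $R$-bounded domain in $\Real^d$. They show that output perturbation on $n$ samples is $\varepsilon$-differentially private (DP), and that with probability $1-\delta$ its true loss exceeds the optimum by
\begin{equation}\label{eq:source}
O\left(\rho R\sqrt{\frac{d\ln(d/\delta)}{n\delta\varepsilon}}\right),
\qquad\text{or by}\qquad
O\left(\frac{\rho^2 d\ln(d/\delta)}{\lambda n\delta\varepsilon}\right)
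\ \text{ for $\lambda$-strongly convex losses.}
\end{equation}
Their proof bounds the sensitivity through two lemmas. It then imports a generalization theorem from~\cite{SSSS09} and a Gamma tail bound from~\cite{CMS11}, joins them by a union bound, and reduces the convex case to the strongly convex one.

The shortest earlier route we know uses the textbook treatment of stability~\cite[Chapter 13]{UML}. That route has two stages. One proves that the learner is stable. The other proves that stable learners generalize, by drawing a fresh example and exchanging it with a training example. We observe that the first stage already contains the second, if a record may be replaced by \emph{the population itself}.

We make two contributions.
\begin{itemize}
\item We prove privacy and both bounds in~\eqref{eq:source} together, for the same algorithms, with explicit constants and without the factor $\ln(d/\delta)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}). The whole proof is Appendices~\ref{app:lemma}--\ref{app:cor}. Its central inequality is classical. The saving over the textbook route, which is already short, is the removal of the second stage.
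\item We prove a stronger form with logarithmic dependence on $1/\delta$ (Theorem~\ref{thm:log}). Here the saving is much larger: half a page replaces the concentration theory that~\cite{NN26b} uses for the underlying risk bound. This part builds on a counting lemma of~\cite{NN26a}, which we reprove. It is not needed for~\eqref{eq:source}.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:app} applies them. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and conclude. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Learning Theory}
Let $\cD$ be a distribution on a set $Z$ of records, and let $\cH\subseteq\Real^d$ be nonempty, closed and convex. The loss $\ell(w,z)$ is integrable in $z$. For a training set $S=(z_1,\dots,z_n)$ we write
\[
L_S(w)=\frac1n\sum_{i=1}^n\ell(w,z_i),\qquad
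L_\cD(w)=\E_{z\sim\cD}\,\ell(w,z),\qquad
L_\cD^*=\min_{w\in\cH}L_\cD(w).
\]

\subsection{Convex Optimization}
All norms are Euclidean. We use $\lambda$-strong convexity of a function $G$ only at midpoints, where its definition reads
$G(\frac{u+v}2)\le\frac12G(u)+\frac12G(v)-\frac\lambda8\|u-v\|^2$.
If $v$ minimizes $G$ over $\cH$, the left side is at least $G(v)$. Hence
\begin{equation}\label{eq:growth}
G(u)-G(v)\ge\frac\lambda4\|u-v\|^2\qquad\text{for all }u\in\cH.
\end{equation}

\subsection{Differential Privacy}
A mechanism is $\varepsilon$-DP if replacing one record changes the probability of any output event by a factor of at most $e^\varepsilon$~\cite{DMNS06}. Our noise $\kappa\in\Real^d$ has density proportional to $e^{-\|\kappa\|/\sigma}$. Its norm has density proportional to $s^{d-1}e^{-s/\sigma}$, so $\E\|\kappa\|=d\sigma$.

\subsection{Our Setting}
Each $\ell(\cdot,z)$ is $\rho$-Lipschitz on $\cH$. A regularizer $r$, with $0\le r\le B$ on $\cH$, makes each $\ell(\cdot,z)+r$ $\lambda$-strongly convex on $\cH$. There are two cases.
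\begin{itemize}
\item[(S)] The loss is $\lambda$-strongly convex. Then $r=0$ and $B=0$.
\item[(C)] The loss is convex and $\|w\|\le R$ on $\cH$. Then $r(w)=\frac\lambda2\|w\|^2$ and $B=\frac\lambda2R^2$.
\end{itemize}
In case (S), the midpoint inequality and the Lipschitz condition bound the diameter of $\cH$ by $4\rho/\lambda$. So $\cH$ is compact in both cases, and all minima and expectations below exist. Put
\[
F_S=L_S+r,\qquad F=L_\cD+r,\qquad
w_S=\arg\min_\cH F_S,\qquad w^\circ=\arg\min_\cH F,\qquad
\Delta=\frac{4\rho}{\lambda n}.
\]

\noindent\textbf{The Mechanism.} Given $S$, draw $\kappa$ independently and output $w=w_S+\kappa$.
\medskip

Algorithm~1 of~\cite{WFWJN15} is case (S) with $\sigma=\Delta/\varepsilon$. Their Algorithm~2 is case (C) on the ball of radius $R$, with $\sigma=(1+\lambda R/\rho)\Delta/\varepsilon$.

The point $w_S+\kappa$ may leave $\cH$, so a utility bound needs the loss to be $\rho$-Lipschitz there too. If that holds only on $\cH$, we let $w$ be the projection of $w_S+\kappa$ onto $\cH$, as in~\cite{LR21}. Our proofs cover both versions, since $\|w-w_S\|\le\|\kappa\|$ in each.

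\section{Privacy and Generalization From One Inequality}\label{sec:main}

We first state the inequality, then derive the main theorem from it, and finally sharpen the dependence on $\delta$.

\subsection{The Population is a Record}
Add to $Z$ a new record $\star$, and define
\[
\ell(w,\star)=L_\cD(w).
\]
Averaging preserves Lipschitz continuity and strong convexity, so $\star$ satisfies the same assumptions as every other record. It is used only in the analysis.

\begin{lemma}\label{lem:one}
Let $S\in(Z\cup\{\star\})^n$, and form $S'$ by replacing $z_i$ with any $z'\in Z\cup\{\star\}$. Let $g=\ell(\cdot,z')-\ell(\cdot,z_i)$. Then
\begin{equation}\label{eq:one}
\frac{\lambda n}2\|w_S-w_{S'}\|^2\ \le\ g(w_S)-g(w_{S'})\ \le\ 2\rho\|w_S-w_{S'}\|.
\end{equation}
In particular, $\|w_S-w_{S'}\|\le\Delta$ and $g(w_S)\le g(w_{S'})+2\rho\Delta$.
\end{lemma}

When $z'$ is another person's record, this is the usual sensitivity bound. When $z'=\star$, the function $g$ is the true loss minus the loss on $z_i$. Its mean at $w_S$ is the quantity we need to control. Its mean at $w_{S'}$ is zero, because $S'$ no longer contains $z_i$.

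\subsection{Privacy and Generalization Error}
These two readings of the lemma give the main theorem.

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$ and $\sigma\ge\Delta/\varepsilon$. The mechanism is $\varepsilon$-DP. For every $\cD$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim\cD^n$ and $\kappa$,
\[
L_\cD(w)-L_\cD^*\le B+\frac{\rho(2\Delta+d\sigma)}\delta.
\]
\end{theorem}

The three terms are the costs of regularization, sampling and noise. Substituting the parameters of Wu et al.\ gives~\eqref{eq:source}. As usual, we read the logarithm in~\eqref{eq:source} as being at least $1$.

\begin{corollary}\label{cor:rates}
Let $K\ge\max\{d,\varepsilon\}$. For example, $K=d\ln(d/\delta)$ is allowed whenever $\varepsilon\le d\ln(d/\delta)$. Each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(S)] If $\sigma=\Delta/\varepsilon$, then $L_\cD(w)-L_\cD^*\le 12\rho^2K/(\lambda n\delta\varepsilon)$.
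\item[(C)] Let $t=\sqrt{K/(n\delta\varepsilon)}$, $\lambda=\rho t/R$ and $\sigma=(1+\lambda R/\rho)\Delta/\varepsilon$. If $t\le1$ or the output is projected, then $L_\cD(w)-L_\cD^*\le25\rho Rt$.
\end{itemize}
\end{corollary}

\noindent\textbf{The Range of Parameters.}
Theorem~\ref{thm:main} holds for all $\varepsilon$, $\delta$ and $n$. The two side conditions in the corollary only serve to merge its terms into one. Up to constants, they are implicit in the last steps of the proofs in~\cite{WFWJN15}, and neither can simply be dropped.

For the condition on $\varepsilon$, take $d=n=1$, $\cH=[-1,1]$, $z$ uniform on $\{\pm1\}$, and $\ell(w,z)=\frac12(w-z)^2$ on $\cH$. As $\varepsilon\to\infty$, the excess loss tends in probability to $\frac12$ in both cases, while~\eqref{eq:source} tends to $0$.

For the condition on $t$, take $\ell(w,z)=\rho\|w\|$ and do not project. The excess loss is $\rho\|\kappa\|$, which grows like $1/\varepsilon$ as $\varepsilon\to0$, while~\eqref{eq:source} grows like $1/\sqrt\varepsilon$. In any case, for $t>1$ every point of $\cH$ already meets the bound.

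\subsection{Logarithmic Dependence on the Failure Probability}
The proof of~\eqref{eq:source} uses nothing from this subsection. To go beyond it we need one combinatorial fact.

\begin{lemma}[after~\cite{NN26a}]\label{lem:boxes}
Let $a_1,\dots,a_n:\{\pm1\}^n\to[-\frac1{10},\frac1{10}]$ satisfy $|a_i(x)-a_i(y)|\le\frac k{10n}$ whenever $x$ and $y$ differ in $k$ coordinates. Then
\[
2^{-n}\sum_{x\in\{\pm1\}^n}\prod_{i=1}^n\bigl(1+x_ia_i(x)\bigr)\le2.
\]
\end{lemma}

The version in~\cite{NN26a} also asks that $a_i$ not depend on $x_i$. The counting argument does not need this, and dropping it lets us take $a_i$ directly from the losses of the learned hypothesis. Passing from the product to an exponential costs $\sum_ia_i^2$. The curvature in~\eqref{eq:growth} pays this cost on every sample, so no concentration inequality is required.

\begin{theorem}\label{thm:log}
For $S\sim\cD^n$,
\begin{equation}\label{eq:mgf}
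\E\exp\left(\frac{F(w_S)-F(w^\circ)}{20\rho\Delta}\right)\le2.
\end{equation}
Consequently, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
L_\cD(w)-L_\cD^*\le B+20\rho\Delta\ln\frac4\delta+2\rho\sigma\left(d+\ln\frac2\delta\right).
\]
\end{theorem}

\section{Applications}\label{sec:app}

\noindent\textbf{Setting Parameters.}
In case (C), take $\sigma=\Delta/\varepsilon$ and put
$M=20\ln(4/\delta)+2(d+\ln(2/\delta))/\varepsilon$.
The bound of Theorem~\ref{thm:log} becomes $\lambda R^2/2+4\rho^2M/(\lambda n)$. The data-independent choice $\lambda=(\rho/R)\sqrt{8M/n}$ therefore gives an $\varepsilon$-DP learner with
\[
L_\cD(w)-L_\cD^*\le\rho R\sqrt{8M/n}
\]
with probability at least $1-\delta$. This holds for all $n$, $\varepsilon$ and $\delta$.
\medskip

\noindent\textbf{Support Vector Machines and Logistic Regression.}
For features $\|x\|\le1$ and labels $y=\pm1$, the losses $\max\{0,1-y\langle w,x\rangle\}$ and $\ln(1+e^{-y\langle w,x\rangle})$ are convex and $1$-Lipschitz on $\Real^d$. The bound applies to both with $\rho=1$, without projection or smoothing.

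\section{Related Work}\label{sec:related}

Calibrating noise to sensitivity is due to Dwork et al.~\cite{DMNS06}, and Chaudhuri et al.~\cite{CMS11} applied it to regularized learning. Our privacy step is theirs. Wu et al.~\cite{WFWJN15} handled non-smooth losses and matched generalization bounds of Bassily et al.~\cite{BST14}. Lowy and Razaviyayn~\cite{LR21} later gave expected-loss bounds for output perturbation, also using the mean of $\|\kappa\|$. The sensitivity bound can be halved~\cite{CMS11,LR21}. We keep the constant of~\cite{WFWJN15}, which the midpoint inequality already gives.

The arguments closest to Theorem~\ref{thm:main} are those of Bousquet and Elisseeff~\cite{BE02} and Shalev-Shwartz et al.~\cite{SSSS09}, as presented in~\cite{UML}. Inequality~\eqref{eq:one} for ordinary records comes from this line of work. So does the use of Markov's inequality on the regularized excess loss. Comparing with a hypothesis that has not seen $z_i$ is the idea behind leave-one-out analysis~\cite{BE02,Z03}. Our change is to fill the vacant position with $\star$. The perturbation of the objective is then itself the function whose mean we want. We have not found this device in earlier treatments.

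High-probability bounds from stability were developed by Feldman and Vondr\'ak~\cite{FV19} and Bousquet et al.~\cite{BKZ20}. For strongly convex losses, Klochkov and Zhivotovskiy~\cite{KZ21} proved excess loss $O(\rho^2\ln n\ln(1/\delta)/(\lambda n))$. Nguyen-Cung and Nguyen~\cite{NN26b} removed the factor $\ln n$, so the rate expressed by~\eqref{eq:mgf} is theirs. They derive it from a far more general Hilbert-space inequality, proved through Hoeffding decompositions, a weak-type estimate and Marcinkiewicz interpolation.

Their earlier paper~\cite{NN26a} contains the product estimate behind Lemma~\ref{lem:boxes}, and our proof restates their fixed-point count in terms of volumes. That paper also passes to the cube through paired samples. It combines these steps with double centering and the Poincar\'e and McDiarmid inequalities, and obtains a generalization bound with a $1/\sqrt n$ term. What we add is the direct application to the excess loss, where curvature replaces those further tools and yields the rate $1/n$.

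\section{Conclusion}\label{sec:conclusion}

The privacy and the utility of output perturbation are two readings of one inequality. Replacing a record by another record gives the first, and replacing it by the population gives the second. With one volume count, the same inequality also gives exponential tails.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:one}}\label{app:lemma}
\begin{proof}
By~\eqref{eq:growth}, both $F_S(w_{S'})-F_S(w_S)$ and $F_{S'}(w_S)-F_{S'}(w_{S'})$ are at least $\frac\lambda4\|w_S-w_{S'}\|^2$. Since $F_{S'}-F_S=g/n$, adding them gives the first inequality in~\eqref{eq:one}. The second holds because $g$ is $2\rho$-Lipschitz. The outer terms give $\|w_S-w_{S'}\|\le\Delta$, so the middle term is at most $2\rho\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Apply Lemma~\ref{lem:one} with $z'\in Z$. By the triangle inequality, the densities of $w_S+\kappa$ and $w_{S'}+\kappa$ have ratio at most $e^{\Delta/\sigma}\le e^\varepsilon$ everywhere. This proves privacy, with or without projection.

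Apply it with $z'=\star$. Now $w_{S'}$ is independent of $z_i$, so $\E\,g(w_{S'})=0$ and
\[
\E\bigl[L_\cD(w_S)-\ell(w_S,z_i)\bigr]\le2\rho\Delta.
\]
Averaging over $i$ gives $\E[F(w_S)-F_S(w_S)]\le2\rho\Delta$. Also $\E F_S(w_S)\le\E F_S(w^\circ)=F(w^\circ)$. Hence the nonnegative random variable
\[
X=F(w_S)-F(w^\circ)+\rho\|\kappa\|
\]
has mean at most $\rho(2\Delta+d\sigma)$. Finally, $L_\cD(w)\le F(w_S)+\rho\|\kappa\|$ because $r\ge0$, and $F(w^\circ)\le L_\cD^*+B$ because $r\le B$. Thus
\begin{equation}\label{eq:split}
L_\cD(w)-L_\cD^*\le B+X,
\end{equation}
and Markov's inequality for $X$ gives the bound.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}\label{app:cor}
\begin{proof}
For $\sigma=\Delta/\varepsilon$,
\[
\frac{\rho(2\Delta+d\sigma)}\delta
=\frac{4\rho^2(2\varepsilon+d)}{\lambda n\delta\varepsilon}
\le\frac{12\rho^2K}{\lambda n\delta\varepsilon},
\]
which proves (S). In case (C) the last expression equals $12\rho Rt$, the scale $\sigma$ is larger by the factor $1+t$, and $B=\rho Rt/2$. The total is at most $(\frac12+12(1+t))\rho Rt$, which is at most $25\rho Rt$ when $t\le1$. When $t>1$ and $w\in\cH$, the excess loss is at most $2\rho R\le25\rho Rt$.
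\end{proof}

\subsection{Proof of Lemma~\ref{lem:boxes}}
\begin{proof}
Consider the boxes
\[
Q_x=\{v\in[-1,1]^n:\ x_i(v_i+a_i(x))>0\text{ for all }i\}.
\]
The $i$th side of $Q_x$ has length $1+x_ia_i(x)\ge\frac9{10}$, so we must show $\sum_x\vol Q_x\le2\cdot2^n$.

Suppose $x$ and $y$ differ in $k\ge1$ coordinates. In each such coordinate $i$, the sides of $Q_x$ and $Q_y$ overlap only between $-a_i(x)$ and $-a_i(y)$, a length of at most $k/(10n)$. Hence $\vol(Q_x\cap Q_y)\le(k/(9n))^k\vol Q_x$. Using $\binom nk\le(en/k)^k$,
\[
\sum_{y\ne x}\frac{\vol(Q_x\cap Q_y)}{\vol Q_x}
\le\sum_{k=1}^n\binom nk\Bigl(\frac k{9n}\Bigr)^k
\le\sum_{k\ge1}\Bigl(\frac e9\Bigr)^k<\frac12.
\]
So at least half of each box lies in no other box. These parts are disjoint subsets of $[-1,1]^n$, which has volume $2^n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}
\begin{proof}
Draw $2n$ independent records $z_1^\pm,\dots,z_n^\pm$ from $\cD$. For $x\in\{\pm1\}^n$ let $S_x=(z_1^{x_1},\dots,z_n^{x_n})$, with objective $F_x$ and minimizer $w_x$. Put
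\[
\eta=\frac1{20\rho n\Delta}=\frac\lambda{80\rho^2},\qquad
g_i=\ell(\cdot,z_i^-)-\ell(\cdot,z_i^+),\qquad
a_i(x)=\eta\bigl(g_i(w_x)-g_i(w^\circ)\bigr).
\]
By Lemma~\ref{lem:one}, changing $k$ records moves the minimizer by at most $k\Delta$. This changes the value of $\eta g_i$ there by at most $2\rho\eta k\Delta=k/(10n)$. Since $w^\circ$ is the minimizer for $(\star,\dots,\star)$, the case $k=n$ gives $|a_i|\le\frac1{10}$. Thus Lemma~\ref{lem:boxes} applies.

We have $\sum_ix_ig_i=n(F_{-x}-F_x)$ and $a_i(x)^2\le4\eta^2\rho^2\|w_x-w^\circ\|^2$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$,
\[
\sum_{i=1}^n\ln\bigl(1+x_ia_i(x)\bigr)\ge
\eta n\bigl[F_{-x}(w_x)-F_{-x}(w^\circ)\bigr]
+\eta n\Bigl[F_x(w^\circ)-F_x(w_x)-\frac\lambda{20}\|w_x-w^\circ\|^2\Bigr].
\]
The last bracket is nonnegative by~\eqref{eq:growth}. Lemma~\ref{lem:boxes} therefore gives
\[
2^{-n}\sum_x\exp\Bigl(\eta n\bigl[F_{-x}(w_x)-F_{-x}(w^\circ)\bigr]\Bigr)\le2.
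\]
For each fixed $x$, the samples $S_x$ and $S_{-x}$ are independent with law $\cD^n$. Take expectations. By Jensen's inequality conditional on $S_x$, each summand has mean at least $\E\exp(\eta n[F(w_S)-F(w^\circ)])$. This proves~\eqref{eq:mgf}.

The density of $\|\kappa\|$ gives $\E e^{\|\kappa\|/(2\sigma)}=2^d\le e^d$. By Markov's inequality, each of the bounds
\[
F(w_S)-F(w^\circ)\le20\rho\Delta\ln\frac4\delta,
\qquad
\|\kappa\|\le2\sigma\Bigl(d+\ln\frac2\delta\Bigr)
\]
fails with probability at most $\delta/2$. Substituting them into~\eqref{eq:split} proves the second claim.
\end{proof}

\end{document}
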